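# The Sample Complexity of Learning from Interval Targets and Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning when each label is only known to lie in an interval, or in a general candidate set, produced by an unknown mechanism. First, we determine which real-valued classes are learnable from intervals. When the ambiguity degree $\gamma$ is below 1, they are exactly the classes learnable from exact labels, and the worst-case sample overhead is $(1-\gamma)^{-2}$ up to logarithms. When the endpoints only approach the label, they are exactly the classes with finite fat-shattering dimension at every scale. A median of projection-loss minimizers is optimal for every convex class, up to constant factors in sample size and tolerance. Second, for general candidate sets and $\gamma\ge 1/2$, we determine the sample complexity of every hypothesis class up to a universal constant. It is governed by the exponential dimension. Finally, we show that the best approximation factor in agnostic interval regression is $(2-\gamma)/(2-2\gamma)$.

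## 1 Introduction

Annotators and instruments often cannot name a label but can rule out many wrong ones. In regression the result is an interval target. In classification it is a set of candidates, called a partial label. In both cases the learner is judged against the true label, which it may never see.

The standard assumption is a small ambiguity degree: no wrong label appears among the candidates with probability above some $\gamma<1$ (Cour et al., 2011). Under this assumption, Liu and Dietterich (2014) bounded the sample complexity of classification, and Cheng et al. (2023) proved consistency for intervals. Pukdee, Ke and Gupta (2025) observed that natural intervals violate the assumption. They gave realizable and agnostic error bounds without it, for Lipschitz classes of small Rademacher complexity.

These results give sufficient conditions. They leave open which classes can be learned, how many examples are necessary, and how much accuracy must be lost when the class is misspecified. We address all three questions, allowing the candidates to depend on the input and the target in an unknown way.

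### 1.1 Summary of contributions

- We characterize learnability from intervals for arbitrary real-valued classes (Theorem 4.1). An ambiguity degree below 1 preserves all learnability, even without uniform convergence. Its price can be quadratic in $1/(1-\gamma)$ (Theorem 4.2), whereas erasing a fraction $\gamma$ of the labels has only a linear price.
- We give one learner, with no tuning parameter, that attains the optimal sample complexity for every convex class and every level of ambiguity, including ambiguity degree 1 (Theorem 4.3). No logarithmic factor is lost.
- We determine the sample complexity of partial-label learning for every class, jointly in accuracy, confidence and ambiguity degree $\gamma\ge1/2$ (Theorem 4.4). Linear classifiers with $k$ classes pay an unavoidable factor $\log k$ over supervised learning, even at $\gamma=1/2$.
- We find the exact agnostic approximation factor for intervals, allowing random labels (Theorem 5.1). Minimizing the projection loss does not attain it.

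### 1.2 Related work

Write $\beta=1-\gamma$. For $K$ labels and Natarajan dimension $d_N$, the bound of Liu and Dietterich (2014) has order $(d_N\log(d_NK/(\beta\epsilon))+\log(1/\delta))/(\beta\epsilon)$. With exact labels, the DS dimension characterizes learnability (Brukhim et al., 2022) and gives the optimal sample complexity (Pabbaraju, 2026). Brukhim et al. introduced the exponential dimension as a tool in their proof. Hanneke et al. (2026) study a different problem, in which every member of the label set counts as correct.

For exact real labels, Attias et al. (2023) characterized learnability by a scaled one-inclusion dimension. Bartlett et al. (1996) showed that noise or quantization makes finite fat-shattering dimension necessary, and our lower bounds for non-convex classes in Appendix C.1 adapt their argument. Anthony and Bartlett (2000) analyzed approximate interpolation, with logarithmic losses. Høgsgaard et al. (2026) studied optimal aggregation of exact interpolators.

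We use the voting recursion of Hanneke (2016), the disambiguation argument of Alon et al. (2021), and the compression argument of David et al. (2016). Labels that encode the target appear in Bartlett et al. (1996) and Daniely and Shalev-Shwartz (2014). Theorem 5.1 is analogous to the optimal factor in density estimation (Bousquet et al., 2019). The main new ingredients are a thinning argument, a construction of hard distributions from label counts, and an example in which rare labels conceal the evidence for common ones.

### 1.3 Preliminaries and notation

Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$. Except in the agnostic setting of Section 5, the target $f^*$ lies in $\mathcal F$. The learner sees i.i.d. examples $(X,I)$ with $f^*(X)\in I=[L,U]\subseteq[0,1]$. The law of $X$ is arbitrary. Learners are deterministic and may output functions outside $\mathcal F$.

We make the usual measurability assumptions. The letters $c,C$ denote positive universal constants, $\asymp$ means equality up to such constants, and $\lambda=\ln(e/\delta)$.

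**Definition 1.1 (Ambiguity profile).** Let $\varphi:[0,\infty)\to[0,1]$ be nondecreasing and right-continuous. The intervals have profile $\varphi$ if, for all $x$ and $r\ge0$,
$$\Pr(U\le f^*(x)+r\mid X=x)\ge\varphi(r),\qquad \Pr(L\ge f^*(x)-r\mid X=x)\ge\varphi(r).$$

Ambiguity degree at most $\gamma$ is equivalent to the constant profile $\beta=1-\gamma$. Exact labels correspond to $\varphi\equiv1$. Intervals contained in a ball of radius $\rho$ around the label have profile $\mathbf 1[r\ge\rho]$.

Let $\operatorname{err}(g)=\mathbb E|g(X)-f^*(X)|$ and $\operatorname{err}_t(g)=\Pr(|g(X)-f^*(X)|>t)$. Let $N_\varphi(t,\epsilon,\delta)$ be the least sample size at which some learner achieves $\operatorname{err}_t\le\epsilon$ with probability at least $1-\delta$ on every instance with profile $\varphi$. The class is *$\varphi$-learnable* if this is finite for all $t,\epsilon,\delta>0$. We write $N_\beta$ and $N_1$ for constant profiles.

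The *fat-shattering dimension* $\operatorname{fat}_t$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $s_1,\dots,s_d$ such that every $\sigma\in\{\pm1\}^d$ has some $f_\sigma\in\mathcal F$ with $\sigma_i(f_\sigma(x_i)-s_i)\ge t$ for all $i$.

**Partial labels.** Here $\mathcal F$ maps into a countable label set. An example is $(X,S)$ with $f^*(X)\in S$, and $\Pr(y\in S\mid X=x)\le\gamma$ for every $y\ne f^*(x)$. Let $N^{\rm set}_\gamma(\epsilon,\delta)$ be the sample complexity for the error $\Pr(g(X)\ne f^*(X))$.

**Definition 1.2 (Exponential dimension).** $D=D(\mathcal F)$ is the largest $d$ such that $\mathcal F$ has at least $2^d$ label patterns on some sequence of $d$ inputs, with repetitions allowed. Its anchored version is
$$D_0=\sup_{x,y}D(\{f\in\mathcal F:f(x)=y\}),$$
taken over nonempty subclasses.

## 2 Learning from intervals using a vote

A hypothesis *fits* an example if its prediction lies in the interval or candidate set. Fix any rule that selects a hypothesis fitting a given sample. One exists because $f^*$ fits. For intervals, this is the same as minimizing the projection loss $\sum_i\operatorname{dist}(f(X_i),I_i)$ of Pukdee et al.

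Following Hanneke (2016), we apply the rule to overlapping subsamples. For samples $Z,T$ with $|Z|$ a power of 4, define a list $V(Z;T)$ as follows.

1. If $|Z|=1$, the list consists of the hypothesis selected for $Z\cup T$.
2. Otherwise, split $Z$ into equal blocks $Z_0,Z_1,Z_2,Z_3$. For $i=1,2,3$, let $T_i$ consist of $T$ and the two blocks among $Z_1,Z_2,Z_3$ other than $Z_i$. Concatenate the three lists $V(Z_0;T_i)$.

For intervals, our predictor $\hat g$ is the pointwise median of $V(Z;\emptyset)$. For partial labels we use a plurality vote. The list has $|Z|^{\log_43}$ entries. Rounding the sample size down to a power of 4 affects only constants.

## 3 Properties of a vote of hypotheses that fit the targets

The vote turns a square-root bound into a linear one, provided the bound survives conditioning. The results of this section are proved in Appendix B.

**Lemma 3.1.** Let $P$ be the law of one example. Attach to each $f$ an error event $E_f$ in a $\sigma$-algebra $\mathcal G$, and fix a sample $T$ that $f^*$ fits. Let $A,B\ge1$. Suppose that for all $m,\delta$ and all $G\in\mathcal G$ with $P(G)>0$, with probability at least $1-\delta$ over $m$ examples from $P(\cdot\mid G)$, every $f$ fitting these examples and $T$ satisfies
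$$P(E_f\mid G)\le\sqrt{A/m}+B\ln(e/\delta)/m.\tag{1}$$
Then, with probability at least $1-\delta$ over $Z\sim P^n$,
$$P(\text{at least half of }V(Z;T)\text{ err})\le10^5(A+B\lambda)/n.$$

For intervals, this gives a guarantee with no ambiguity assumption at all.

**Proposition 3.2.** For every class, every interval distribution and every $t>0$, with probability at least $1-\delta$,
$$\Pr\big(\operatorname{dist}(\hat g(X),I)\ge2t\big)\le C(\operatorname{fat}_t+\lambda)/n.$$

For partial labels, a direct application of Sauer's lemma loses a factor $\log(1/\beta)$. We avoid this by discarding exclusions, in the analysis only, until each wrong label is excluded with probability exactly $\beta$.

**Proposition 3.3.** In the partial-label setting, let $1\le D<\infty$, $E_f=\{f(X)\ne f^*(X)\}$ and $\mathcal G=\sigma(X)$. Then (1) holds with $A=CD/\beta$ and $B=8/\beta$. If $D_0\ge1$ and every hypothesis fitting $T$ has error at most $1/2$, it holds with $A=CD_0/\beta$.

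## 4 Main results

We first characterize learnability and then give sample complexities. The proofs are in Appendices C and D. In the quantitative bounds, $\epsilon,\delta\le1/100$.

**Theorem 4.1 (Learnability from intervals).** Suppose $\varphi(r)>0$ for every $r>0$.

(a) If $\varphi(0)>0$, a class is $\varphi$-learnable if and only if it is learnable from exact labels.

(b) If $\varphi(0)=0$, a class is $\varphi$-learnable if and only if $\operatorname{fat}_t<\infty$ for every $t>0$.

**Theorem 4.2 (The price of ambiguity).**

(a) For any class, let $m=\max\{1,N_1(t,1/4,1/2)\}$. For every $\beta\in(0,1]$,
$$N_\beta(t,\epsilon,\delta)\le C\,\frac{m\ln^2(em/(\beta\epsilon))+\lambda}{\beta^2\epsilon}.$$

(b) For every $d\ge1$ there is a class that can be learned from $n$ exact labels with $\mathbb E\operatorname{err}_0\le d/(n+1)$, so that $m\le8d$, but for every $\beta\le1/2$,
$$N_\beta(1/4,\epsilon,\delta)\ge\frac{d}{128\beta^2\epsilon}.$$

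**Interpretation:** The family in Theorem 4.1(a) is strictly larger than the one in (b) (Bartlett et al., 1996). So ambiguity degree 1 is a real threshold for learnability. Below it, an endpoint equals the label with probability at least $\beta$, which accounts for one factor $1/\beta$. The second factor arises because a set of inputs of mass about $\beta$ can emit enough intervals to conceal the evidence from all other inputs.

**Theorem 4.3 (Optimal rates for intervals).** Let $t>0$ and
$$Q=\frac{\operatorname{fat}_t+\ln(1/\delta)}{\varphi(2t)\,\epsilon}.$$

(a) For every class and profile, $N_\varphi(4t,\epsilon,\delta)\le CQ$, and $\hat g$ achieves this bound.

(b) If $\mathcal F$ is convex and $\operatorname{fat}_t\ge2$, then $N_\varphi(t/2,\epsilon,\delta)\ge cQ$ for every profile.

(c) Let $\varphi(r)=\beta\mathbf 1[r\ge\rho]$ with $0<\rho<1$. Every class with $\operatorname{fat}_t\ge C\ln(2/\rho)$ satisfies
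$$N_\varphi(t/2,\epsilon,\delta)\ge\frac{c\operatorname{fat}_t}{\beta\epsilon\ln(2/\rho)}.$$

(d) Suppose $\mathcal F$ is convex and $\varphi(r)/r$ is nondecreasing on $(0,1]$. For $n\ge2$, the minimax value of $\mathbb E\operatorname{err}$ lies between $t_n/4$ and $Ct_n$, where
$$t_n=\sup\{t\in(0,1/2]:\operatorname{fat}_t\ge\max(1,n\varphi(2t))\},\qquad\sup\emptyset=0.$$
The upper bound is achieved by $\hat g$.

**Interpretation:** At resolution $t$, a sample of $n$ intervals is worth about $n\varphi(2t)$ labels. For a convex class with $\operatorname{fat}_t$ of order $t^{-p}$ and $\varphi(r)=r^a$ on $[0,1]$ with $a\ge1$, the minimax absolute error has order $n^{-1/(p+a)}$. The learner needs to know neither $\varphi$ nor $t$.

**Theorem 4.4 (Sample complexity of partial-label learning).** Let $|\mathcal F|\ge2$ and $1/2\le\gamma<1$. If $D_0\ge1$, then
$$N^{\rm set}_\gamma(\epsilon,\delta)\asymp\frac1{1-\gamma}\Big(\underbrace{D}_{(a)}+\underbrace{\frac{D_0+\ln(1/\delta)}{\epsilon}}_{(b)}\Big).$$
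If $D_0=0$, then $N^{\rm set}_\gamma(\epsilon,\delta)\asymp(D+\ln(1/\delta))/(1-\gamma)$.

**Interpretation:** Term (a) is the cost of reaching constant error, and term (b) is the cost of reducing it to $\epsilon$. Both bounds hold for each individual class. Neither the Natarajan nor the DS dimension can replace $D$: for all functions from $d$ points to $K$ labels, both equal $d$, while $D=\lfloor d\log_2K\rfloor$.

**Corollary 4.5.** For affine argmax classifiers on $\mathbb R^p$ with $p\ge4$ and $k\ge2$ classes, with ties going to the lowest index, and for $1/2\le\gamma<1$,
$$N^{\rm set}_\gamma(\epsilon,\delta)\asymp\frac{pk\ln k+\ln(1/\delta)}{(1-\gamma)\epsilon}.$$

With exact labels, $O(pk)$ examples suffice at constant accuracy (Daniely and Shalev-Shwartz, 2014).

## 5 Learning from intervals without realizability

Now let $Y\in[L,U]$ be an arbitrary random label. Put $\operatorname{err}(g)=\mathbb E|g(X)-Y|$ and $\mathrm{OPT}=\inf_{f\in\mathcal F}\operatorname{err}(f)$. Assume, for some $r\ge0$ and $\beta\in(0,1]$, that
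$$\Pr(U\le Y+r\mid X,Y)\ge\beta,\qquad\Pr(L\ge Y-r\mid X,Y)\ge\beta.\tag{2}$$
When $r=0$, the expected projection loss of $f$ lies between $\beta\operatorname{err}(f)$ and $\operatorname{err}(f)$. Its minimizer therefore has error at most $\mathrm{OPT}/\beta$. The best possible factor is smaller, but exceeds 1 whenever $\beta<1$.

**Theorem 5.1 (Optimal agnostic factor).** Let $\kappa=(1+\beta)/(2\beta)$.

(a) For $0<\epsilon<1$, a learner that is given $\beta$ and
$$C(1+\operatorname{fat}_{c\beta\epsilon})\ln(2/(\beta\epsilon))/(\beta\epsilon)^2$$
examples satisfying (2) can achieve $\mathbb E\operatorname{err}\le\kappa\,\mathrm{OPT}+2r+\epsilon$.

(b) Let $r=0$, $0\le\kappa'<\kappa$, and let $\epsilon$ be small enough. No learner, at any sample size, guarantees $\mathbb E\operatorname{err}\le\kappa'\,\mathrm{OPT}+\epsilon$. This holds even for deterministic labels and the class of the two constants $0$ and $1$.

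The learner keeps weights on a finite cover of $\mathcal F$. For each threshold $s$, it predicts whether $Y>s$ by a nonlinear function of the weighted vote. This function makes the average estimated regret nonpositive for every possible interval, as in Blackwell's (1956) approachability condition. The proof is in Appendix E.

## 6 Conclusion

The form of the candidate sets decides which notion of complexity matters. Intervals that touch the label preserve supervised learnability, at a price that can be quadratic. Intervals that only approach it require finite fat-shattering dimension. General candidate sets are governed by the exponential dimension. Natural next questions concern candidate sets of bounded size and dependent data.

## A Limitations

The bounds in Theorem 4.2 match up to logarithms and in the worst case over classes. For non-convex classes, Theorem 4.3 gives a nearly matching lower bound only for step profiles. A profile is a condition at each input, so it does not capture the further gain that Pukdee et al. obtain from narrow intervals at neighboring inputs. Our results are statistical. The vote is efficient given a fitting oracle, but the learners in Theorems 4.2 and 5.1 need not be.

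## B Additional proofs

### B.1 Proof of Lemma 3.1

Put $C_0=10^5$ and $\Lambda=A+B\lambda$. We use induction on $n$, simultaneously for all $\delta$ and all extensions of $T$ that $f^*$ fits. The case $n=1$ is trivial.

Let $m=n/4$. Let $G_i\in\mathcal G$ be the event that at least half of $V(Z_0;T_i)$ err, and put $p_i=P(G_i)$. Since $\ln(9e/\delta)\le4\lambda$, the induction hypothesis gives $p_i\le4C_0\Lambda/m$ except with probability $\delta/9$.

The set $G_i$ does not depend on $Z_i$, so condition on the other blocks. Suppose $mp_i>32\lambda$. By Chernoff's bound, at least $\lceil mp_i/2\rceil$ examples of $Z_i$ fall in $G_i$, except with probability $e^{-4\lambda}\le\delta/9$. Apply (1) to the first $\lceil mp_i/2\rceil$ of them. Except with a further probability $\delta/9$, every $f$ fitting $Z_i$ and $T$ satisfies
$$P(G_i\cap E_f)\le\sqrt{2Ap_i/m}+8B\lambda/m.$$
If instead $mp_i\le32\lambda$, the left side is at most $32\Lambda/m$. So with probability at least $1-\delta$, for each $i$ and each such $f$,
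$$P(G_i\cap E_f)\le(\sqrt{8C_0}+32)\Lambda/m.$$

Suppose at least half of $V(Z;T)$ err on an example. Then the example lies in some $G_i$, and at least a quarter of the hypotheses in the other two lists err on it. All of those hypotheses fit $Z_i$. Averaging over them and summing over $i$ bounds the probability of such an example by
$$12(\sqrt{8C_0}+32)\Lambda/m\le C_0\Lambda/n.\qquad\square$$

### B.2 A double-sample bound

We use the argument of Blumer et al. (1989) in the following form. For each $f$ in a fixed family, let $E'_f$ be an event on which $f$ does not fit the example. Given $2m$ examples, call a set of indices a *witness* for $f$ if it contains every example in $E'_f$ and no example that $f$ fits. Let $\Pi$ be the least size of a family containing a witness for every $f$.

**Lemma B.1.** With probability at least $1-\delta$, every $f$ that fits $m$ i.i.d. examples has $P(E'_f)\le\eta:=(8/m)\ln(e\,\mathbb E\Pi/\delta)$.

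*Proof.* Suppose some $f$ violates the conclusion. Since $\eta m\ge8$, with probability at least $1/2$ a second sample of size $m$ has at least $\eta m/2$ examples in $E'_f$. In that case a witness of size at least $\eta m/2$ lies entirely in the second sample.

Swap corresponding examples of the two samples independently at random. A fixed witness of that size lies in the second sample with probability at most $2^{-\eta m/2}$. So the failure probability is at most $2\,\mathbb E\Pi\,2^{-\eta m/2}\le\delta$. $\square$

### B.3 Proof of Proposition 3.2

Let $d=\max(1,\operatorname{fat}_t)$ and $E_f=E'_f=\{\operatorname{dist}(f(X),I)\ge2t\}$. We verify (1) with $A=Cd$ and $B=8$ for every distribution of examples. It is trivial for $m<d$, so let $m\ge d$.

On $2m$ examples, give $f$ a vector whose $i$th entry is $1$ if $f(X_i)\ge U_i+2t$, is $0$ if $f(X_i)\le U_i$, and is undefined otherwise. A set of indices is shattered if every binary pattern occurs on it. Such a set is fat-shattered at the levels $U_i+t$, so it has size at most $d$.

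For a family $W$ of these vectors, let $s(W)$ count its shattered sets. Then $s(W)\le(2em/d)^d$. Writing $W_{i=b}$ for the vectors with entry $b$ at $i$, we also have
$$s(W)\ge s(W_{i=0})+s(W_{i=1}).$$
Indeed, a set shattered by either subfamily omits $i$, and a set shattered by both remains shattered by $W$ when $i$ is added.

As in Alon et al. (2021), encode a vector by scanning its entries, starting with the whole family $W$. At index $i$, guess the bit $b$ with larger $s(W_{i=b})$. If the entry is $1-b$, correct the guess and replace $W$ by $W_{i=1-b}$. Each correction at least halves $s(W)$, and $W$ never becomes empty. So there are at most $k=d\log_2(2em/d)$ corrections.

The corrected string agrees with all defined entries, and it is determined by the positions of the corrections. Since $k\ge d$, there are at most $\sum_{j\le k}\binom{2m}j\le(2em/d)^k$ such strings.

Treat lower endpoints in the same way. The union of the two sets of ones is a witness for $f$. Hence $\ln\Pi\le2k\ln(2em/d)\le C\sqrt{dm}$, and Lemma B.1 gives (1).

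If the median is at distance at least $2t$ from $I$, so are at least half of the voters. Lemma 3.1 completes the proof. $\square$

### B.4 Proof of Proposition 3.3

Conditioning on $G\in\sigma(X)$ changes only the law of $X$. Put $p(x,y)=\Pr(y\notin S\mid X=x)$. Add to each example an independent $\xi$, uniform on $[0,1]$, and define
$$E'_f=\{f(X)\ne f^*(X),\ f(X)\notin S,\ \xi\le\beta/p(X,f(X))\}.$$
Then $P(E'_f\mid X)=\beta\,\mathbf 1[f(X)\ne f^*(X)]$.

Consider a subclass of exponential dimension at most $d$, where $d\ge1$. The traces of its events $E'_f$ on $2m$ examples are witnesses. By Pajor's lemma (1985), the number of traces is at most the number of index sets that they shatter.

A shattered set of size $j$ carries at least $2^j$ label patterns, so $j\le d$. Any $j\le d$ inputs carry fewer than $2^{d+1}$ patterns, as one sees by padding the sequence to length $d+1$. Shattering requires some pattern to put all $j$ examples in $E'_f$. Given the inputs, a fixed pattern does so with probability at most $\beta^j$. Thus, for $\beta m\ge d$, the expected number of traces is at most
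$$2^{d+1}\sum_{j\le d}\binom{2m}j\beta^j\le2^{d+1}(2e\beta m/d)^d.\tag{3}$$

The logarithm of (3) is at most $C\sqrt{d\beta m}$. Apply Lemma B.1 and divide by $\beta$. This gives (1) with $A=Cd/\beta$ and $B=8/\beta$, and that bound is trivial when $\beta m<d$. Taking $d=D$ proves the first claim.

For the second claim, consider the hypotheses with error at most $1/2$ under the original distribution. On a fixed sample, choose one of them for each trace. Each agrees with $f^*$ at an independent input $X_0$, drawn from the original distribution, with probability at least $1/2$. So their number is at most twice the average, over $X_0$, of the number of traces of $\{f:f(X_0)=f^*(X_0)\}$. Bound (3) therefore holds with $d=D_0$ and an extra factor 2. $\square$

## C Sample complexity bounds for intervals

The lower bounds average over a random target. We use the following fact: if $W\in[0,1]$ and $\mathbb EW\ge1/4$, then
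$$\Pr(W>1/16)\ge1/5.\tag{4}$$
An infinite dimension is handled by taking arbitrarily large finite $d$.

### C.1 Proof of Theorem 4.3

**(a)** If $|\hat g(x)-f^*(x)|>4t$, then $\operatorname{dist}(\hat g(x),I)\ge2t$ with conditional probability at least $\varphi(2t)$. Apply Proposition 3.2.

**(b)** Take $d=\operatorname{fat}_t$ shattered points. The convex hull of the vectors $(f_\sigma(x_i))_i$ contains the cube $\prod_i[s_i-t,s_i+t]$. This follows by separation, since for any direction $a$ the choice $\sigma=\operatorname{sign}(a)$ gives $\sum_ia_i(f_\sigma(x_i)-s_i)\ge t\|a\|_1$.

By convexity we may therefore choose a target with label $s_1$ at $x_1$ and independent uniform labels $s_i\pm t$ at the other points. At $x_i$, report the exact label with probability $\varphi(2t)$, and otherwise report $[s_i-t,s_i+t]$. These intervals have profile $\varphi$.

Spread mass $16\epsilon$ uniformly on $x_2,\dots,x_d$ and put the rest on $x_1$. If $16\epsilon\varphi(2t)n\le(d-1)/2$, each of the $d-1$ random labels stays hidden with probability at least $1/2$. A hidden label is missed by at least $t$ with probability at least $1/2$. By (4), the learner fails with probability at least $1/5$.

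Next, put mass $2\epsilon$ on $x_2$ and the rest on $x_1$. The failure probability is at least $\frac12(1-2\epsilon\varphi(2t))^n\ge\frac12e^{-4\epsilon\varphi(2t)n}$. The two bounds give (b).

**(c)** Divide $[0,1]$ into $k=\lceil1/\rho\rceil$ equal cells. With probability $\beta$, report the closure of the label's cell. Otherwise report $[0,1]$. Use the target $f_\sigma$ with $\sigma$ uniform. Spread mass $4\epsilon$ uniformly on $x_2,\dots,x_d$ and put the rest on $x_1$.

Condition on the inputs and the reporting coins, which are independent of $\sigma$. If $j$ cells are reported away from $x_1$, the learner has at most $k^{j+1}$ possible outputs. An output $g$ with $\operatorname{err}_{t/2}(g)\le\epsilon$ must satisfy $\operatorname{sign}(g(x_i)-s_i)=\sigma_i$ for three quarters of the indices $i\ge2$. By Hoeffding's inequality, the conditional success probability is at most $k^{j+1}e^{-(d-1)/8}$.

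If $n\le(d-1)/(512\beta\epsilon\ln k)$, then $j\le(d-1)/(32\ln k)$ with probability at least $3/4$. In that case the last bound is at most $1/4$, since $d\ge C\ln k$. So the learner fails with probability at least $1/2$.

**(d)** Take $t$ in the set defining $t_n$. Use the uniform distribution on $d\ge\max(1,n\varphi(2t))$ shattered points, with random labels $s_i\pm t$ at all of them and the intervals from (b). Each label stays hidden with probability at least $(1-1/n)^n\ge1/4$. So the expected error is at least $t/4$.

For the upper bound we may assume $t_n<1/2$. Take $t\in(t_n,1/2]$. If $\operatorname{fat}_t=0$, all hypotheses are within $2t$ of each other, and $\operatorname{err}(\hat g)\le2t$. Otherwise $1\le\operatorname{fat}_t<n\varphi(2t)$. At an input where $\hat g$ has error $v\ge4t$,
$$\Pr(\operatorname{dist}(\hat g(X),I)\ge2t\mid X)\ge\varphi(v-2t)\ge\varphi(2t)\,v/(4t).$$
Integrating the tail bound in Proposition 3.2 now gives
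$$\mathbb E\operatorname{err}(\hat g)\le4t+4t\,\frac{C(\operatorname{fat}_t+1)}{n\varphi(2t)}\le(4+8C)t.$$
Let $t\downarrow t_n$. $\square$

### C.2 Proof of Theorem 4.2(a)

Let $\mathcal A$ be an exact-label learner witnessing $m$. Draw two samples of size $n$, and let $R$ be the least odd integer above $8\ln n$.

Label the inputs of the first sample by their upper endpoints. A *candidate* is the median of $R$ outputs of $\mathcal A$, each run on an $m$-tuple of these pairs. (Define $\mathcal A$ arbitrarily on unrealizable tuples.) There are at most $n^{mR}$ candidates. Return one that minimizes the number of examples in the second sample with $\operatorname{dist}(g(X),I)>t$.

We show that this succeeds when
$$n\ge C(mR\ln n+\lambda)/(\beta^2\epsilon).\tag{5}$$
The sample size in the theorem satisfies (5).

*A good candidate exists.* For the analysis, mark each example that has $U=f^*(X)$ with probability $\beta/\Pr(U=f^*(X)\mid X)$. Each example is then marked with probability $\beta$, independently of its input. The marked examples are therefore i.i.d. and correctly labeled. Their number $M$ is at least $\beta n/2$, except with probability $e^{-\beta n/8}$.

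For every distribution on the marked examples, some $m$-tuple of them makes $\mathcal A$ accurate within $t$ on mass at least $3/4$. By the minimax theorem, there is a random tuple that is accurate at each marked example with probability at least $3/4$. The median of $R$ independent draws fails at a given example with probability at most $e^{-R/8}<1/n$. So some candidate built from marked examples is accurate on all of them.

Now take a union bound over the at most $n^{mR}$ choices of indices. Except with probability $n^{mR}e^{-\beta\epsilon(M-mR)/4}$, that candidate has $\operatorname{err}_t\le\beta\epsilon/4$.

*The second sample finds a good candidate.* Put $\mu(g)=\Pr(\operatorname{dist}(g(X),I)>t)$. Then
$$\beta\operatorname{err}_t(g)\le\mu(g)\le\operatorname{err}_t(g).$$
By Chernoff's bound, except with probability $(n^{mR}+1)e^{-\beta\epsilon n/12}$, the good candidate has count at most $\beta\epsilon n/2$ and every candidate with $\mu>\beta\epsilon$ has a larger count. The output then has $\operatorname{err}_t\le\epsilon$. Under (5), the three failure probabilities sum to at most $\delta$. $\square$

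### C.3 Proof of Theorem 4.2(b)

*The class.* The domain consists of a point $x_0$, always labeled $0$, and $d$ blocks, each a copy of $\mathbb N$. Let $v_0=1/8$ and $v_1=7/8$. Assign distinct numbers $\theta(a)\in(0,1/16)$ to the finitely supported sequences $a\in\{0,\pm1\}^{\mathbb N}$.

On each block, a hypothesis chooses a bit $b$ and a sequence $a$. It gives point $i$ the *plain* label $v_b$ if $a_i=0$, and the *coded* label $v_{1-b}+a_i\theta(a)$ otherwise.

*Exact labels.* A coded label determines its whole block. If only plain labels have been seen in a block, predict that label throughout the block. Among any $n+1$ examples, at most one per block is mispredicted when left out. It is either the only coded example or the only example of its block. By exchangeability, $\mathbb E\operatorname{err}_0\le d/(n+1)$.

*Intervals.* Let $J_b^+=[v_b,v_b+1/16]$ and $J_b^-=[v_b-1/16,v_b]$.

- For a plain label $v_b$, report each of $J_b^+$ and $J_b^-$ with probability $\beta$. Otherwise report $[0,1]$.
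- For a coded label, report the label itself with probability $\beta$. Otherwise report the interval $J_{1-b}^{\pm}$ that contains it.
- At $x_0$, report $\{0\}$.

These intervals have the constant profile $\beta$.

Spread mass $16\epsilon$ uniformly on the first $M$ points of all blocks, and put the rest on $x_0$. In each block independently, choose $b$ uniformly. Choose $a_1,\dots,a_M$ independently, equal to each of $\pm1$ with probability $q=\beta/(1+\beta)$, and set later entries to zero.

At a fresh point of a block, each of $J_b^\pm$ is reported with probability $(1-2q)\beta$, and each of $J_{1-b}^\pm$ with probability $q(1-\beta)$. These two numbers are equal. The probability of $[0,1]$ does not depend on $b$ either. A singleton is reported with probability $2q\beta\le2\beta^2$.

Let $n\le d/(128\beta^2\epsilon)$, and draw a test point uniformly from the $dM$ points. Its block produces a singleton in the sample with probability at most $1/4$. For large $M$, the sample and test point repeat an input other than $x_0$ with probability at most $1/4$.

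If neither event occurs, the bit of the test block is still uniform given the data. The test label is then equally likely to be at most $3/16$ or at least $13/16$. No prediction is within $1/4$ of both ranges. So the expected fraction of the $dM$ points that are missed is at least $1/4$, and (4) completes the proof. $\square$

### C.4 Proof of Theorem 4.1

Exact labels have every profile. This fact and Theorem 4.2(a) with $\beta=\varphi(0)$ prove (a). Sufficiency in (b) follows from Theorem 4.3(a).

For necessity, suppose $\operatorname{fat}_t=\infty$ and fix $n$. By right-continuity, there is $k$ with $n\varphi(1/k)\le1/2$. Report the exact label with probability $\varphi(1/k)$. Otherwise report the closure of its cell in a partition of $[0,1]$ into $k$ equal cells. These intervals have profile $\varphi$.

Use the uniform distribution on $d$ shattered points and a uniform target $f_\sigma$. With probability at least $1/2$, only cells are reported. Given the inputs, the learner then has at most $k^n$ possible outputs. As in the proof of Theorem 4.3(c), it achieves $\operatorname{err}_{t/2}\le1/4$ with probability at most $1/2+k^ne^{-d/8}$. This is below $3/4$ for large $d$. $\square$

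## D Sample complexity bounds for partial labels

### D.1 Upper bound in Theorem 4.4

Draw a sample $T$ of size $C(D+\lambda)/\beta$. By Proposition 3.3, with probability at least $1-\delta/2$, every hypothesis fitting $T$ has error at most $1/2$.

If $D_0=0$, distinct hypotheses disagree everywhere, so only $f^*$ remains. Otherwise, draw a further sample $Z$ of size $C(D_0+\lambda)/(\beta\epsilon)$. By the second part of Proposition 3.3 and Lemma 3.1, the plurality vote of $V(Z;T)$ has error at most $\epsilon$ with probability at least $1-\delta/2$. $\square$

### D.2 From label counts to a hard distribution

A large number of patterns may come from a few inputs with many labels, and these inputs may depend on the hypothesis. The uniform distribution then need not be hard. We instead weight each input by the information its label carries.

**Lemma D.1.** Suppose a class has at least $2^d$ patterns on $x_1,\dots,x_d$, where $d\ge1$. There are a distribution $\nu$ on these inputs and a finite nonempty subclass $H$ such that, for every function $g$, at most a fraction $2^{-d/8}$ of the $f\in H$ satisfy $\nu(f\ne g)\le1/100$.

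*Proof.* Take $2^d$ hypotheses with distinct patterns. If these and the uniform distribution on the $d$ positions work, we are done.

Otherwise, more than $2^{7d/8}$ of them differ from one function in at most $j=\lfloor d/100\rfloor$ positions. We have
$$\binom dj\le\binom{d+j}j\le(101e)^{d/100}\le2^{0.09d}.$$
So there are a set $J$ of $j$ positions and a subclass $H_1$, with $2^{0.78d}\le|H_1|\le2^d$, whose members agree outside $J$. Their patterns on $J$ are distinct.

Draw $f$ uniformly from $H_1$ and reveal its labels on $J$ in order. Let $\pi_i(f)$ be the conditional probability of its label at position $i$, given the earlier labels. Put $w_i(f)=\lfloor\log_2(1/\pi_i(f))\rfloor$. Since $\prod_i\pi_i(f)=1/|H_1|$,
$$0.77d\le\sum_{i\in J}w_i(f)\le d.$$
There are at most $\binom{d+j}j$ such integer vectors. Let $w$ be the most frequent one, and let $H$ consist of the hypotheses having it. Then $|H|\ge2^{-0.09d}|H_1|$. Let $\nu$ give position $i$ weight proportional to $w_i$.

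Fix $g$ and $J'\subseteq J$. For $f$ to lie in $H$ and agree with $g$ on $J'$, each step $i\in J'$ must produce the label $g(x_i)$, and that label must have conditional probability at most $2^{-w_i}$. So this event has probability at most $2^{-\sum_{i\in J'}w_i}$.

If $\nu(f\ne g)\le1/100$, the agreement set $J'$ has $\sum_{i\in J'}w_i\ge0.76d$. Sum over the at most $2^{0.01d}$ sets $J'$. The fraction of such $f$ in $H$ is at most $2^{(0.09+0.01-0.76)d}\le2^{-d/8}$. $\square$

### D.3 Lower bound in Theorem 4.4

We treat two instances together.

1. Apply Lemma D.1 to $\mathcal F$ with $d=D$. Draw inputs from $\nu$, and put $p=1$.
2. Apply it with $d=D_0$ to a subclass $\{f:f(x_0)=y_0\}$. Put $p=100\epsilon$. Draw the input from $\nu$ with probability $p$, and otherwise use $x_0$. At $x_0$, always report $\{y_0\}$.

Choose $f^*$ uniformly from $H$. In both instances, error at most $\epsilon$ implies $\nu(g\ne f^*)\le1/100$.

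Let $\mathcal Y'$ be the finite set of labels that $H$ uses on these inputs. Apart from the reports at $x_0$, make each example *informative* with probability $2\beta\le1$. An informative example reports the true label together with each other member of $\mathcal Y'$ independently with probability $1/2$. A noninformative example reports $\mathcal Y'$. Each wrong label appears with probability at most $1-\beta=\gamma$.

Condition on the inputs and on which examples are informative, and suppose there are $k$ of those. Under every target, the law of the data is at most $2^k$ times the law in which the informative sets are uniform subsets of $\mathcal Y'$. The latter law does not depend on the target. By Lemma D.1, the conditional success probability is at most $2^{k-d/8}$.

If $n\le d/(128\beta p)$, then $k\le d/16$ with probability at least $3/4$. For $d\ge32$, the learner therefore fails with probability at least $1/2$. This gives the terms $D/\beta$ and $D_0/(\beta\epsilon)$ whenever the respective dimension is at least 32.

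If $D_0\ge1$, two hypotheses agree at some $x_0$ and differ at some $x_1$. Give $x_1$ mass $2\epsilon$ and $x_0$ the rest. At $x_1$, report the true label alone with probability $\beta$, and both labels otherwise. The failure probability is at least $\frac12(1-2\beta\epsilon)^n$, so $n\ge\ln(1/(2\delta))/(4\beta\epsilon)$ is necessary.

If $D_0=0$, put all the mass on a point of disagreement. This gives $n\ge\ln(1/(2\delta))/(2\beta)$. These last two bounds also cover dimensions below 32. $\square$

### D.4 Proof of Corollary 4.5

The labels of $n$ inputs are determined by the signs of at most $nk^2$ linear forms in $(p+1)k$ variables. For $n\ge p$, there are thus at most $(Cnk/p)^{(p+1)k}$ patterns. Hence $D\le Cpk\ln k$.

The region labeled 1 can be any intersection of $k-1$ closed halfspaces. For $p\ge4$, these intersections have VC dimension $\Omega(pk\ln k)$ (Csikós et al., 2019). Fixing one shattered point to have label 1 leaves the others shattered. Hence $D_0\ge cpk\ln k$, and Theorem 4.4 applies. $\square$

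## E Agnostic setting

### E.1 Proof of Theorem 5.1(a)

**Step 1: An observable bound on the regret.** Fix $s\in[0,1]$ and put $y=\mathbf 1[Y>s]$, $e_1=\mathbf 1[L>s]$ and $e_0=\mathbf 1[U\le s]$. For a prediction $q\in[0,1]$, define
$$\Delta_s(q,1)=\frac{(1-q)e_1}\beta-(\kappa-q)e_0,\qquad\Delta_s(q,0)=\frac{qe_0}\beta-(\kappa-1+q)e_1.$$
We always have $e_{1-y}=0$. If $|Y-s|>r$, then (2) gives $\mathbb E[e_y\mid X,Y]\ge\beta$. Let $q$ and $a\in\{0,1\}$ be functions of $X$. Checking the four values of $(a,y)$ gives
$$\mathbb E[\Delta_s(q,a)\mid X,Y]\ge|q-y|-\kappa|a-y|-\mathbf 1[|Y-s|\le r].\tag{6}$$

**Step 2: A prediction that is safe for every interval.** The function $u(p)=\beta p/(1-(1-\beta)p)$ is convex on $[0,1]$. So $u(p)+u(1-p)\ge2u(1/2)=1/\kappa$. Put
$$q(p)=\frac{u(p)}{u(p)+u(1-p)}.$$
Then $q(p)\le\kappa u(p)$ and $1-q(p)\le\kappa u(1-p)$. These inequalities say that the coefficients of $e_0$ and $e_1$ are nonpositive in the following expression, so
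$$p\,\Delta_s(q(p),1)+(1-p)\,\Delta_s(q(p),0)\le0.\tag{7}$$

**Step 3: A finite class.** Given $f_1,\dots,f_N$, process $n$ examples in order. At step $i$, use probability weights $w_{ij}\propto\exp(\eta\sum_{l<i}G_{lj})$, and set
$$q_i(x,s)=q\Big(\sum_jw_{ij}\mathbf 1[f_j(x)>s]\Big),\qquad g_i(x)=\int_0^1q_i(x,s)\,ds,$$
$$G_{ij}=\int_0^1\Delta_s\big(q_i(X_i,s),\mathbf 1[f_j(X_i)>s]\big)\,ds.$$
Here $\Delta_s$ uses the $i$th interval. We have $|G_{ij}|\le1/\beta$, and $\sum_jw_{ij}G_{ij}\le0$ by (7). Hoeffding's lemma gives
$$\sum_j\exp\Big(\eta\sum_iG_{ij}\Big)\le N\exp\big(n\eta^2/(2\beta^2)\big).$$
With $\eta=\beta\sqrt{2\ln N/n}$, it follows that $n^{-1}\sum_iG_{ij}\le\beta^{-1}\sqrt{2\ln N/n}$ for every $j$.

Integrating (6) over $s$ gives $\mathbb EG_{ij}\ge\mathbb E\operatorname{err}(g_i)-\kappa\operatorname{err}(f_j)-2r$. By convexity, $\bar g=n^{-1}\sum_ig_i$ satisfies
$$\mathbb E\operatorname{err}(\bar g)\le\kappa\min_j\operatorname{err}(f_j)+2r+\beta^{-1}\sqrt{2\ln N/n}.\tag{8}$$

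**Step 4: A general class.** By Mendelson and Vershynin (2003), for every probability measure $\mu$ and $0<\rho<1$, a $\rho$-separated subset of $\mathcal F$ in $L_2(\mu)$ has size at most $N=(2/\rho)^{C(1+\operatorname{fat}_{c\rho})}$.

Take a maximal such set for the empirical measure $P_n$ of $n$ additional inputs. It is a $\rho$-cover in $L_1(P_n)$. Symmetrization and the Rademacher bound for finite classes give
$$\mathbb E\sup_{f,f'}(P-P_n)|f-f'|\le4\rho+4\sqrt{\ln N/n}.$$
Hence $\mathbb E\min_j\operatorname{err}(f_j)\le\mathrm{OPT}+5\rho+4\sqrt{\ln N/n}$. Insert this in (8) and use $\kappa\le1/\beta$. The choices $\rho=\beta\epsilon/10$ and $n\ge144\ln N/(\beta\epsilon)^2$ prove the claim. $\square$

### E.2 Proof of Theorem 5.1(b)

Let $X$ be uniform on $M$ points, and choose a uniform bit $b$. Fix the label of each point independently, equal to $b$ with probability $1/(1+\beta)$ and to $1-b$ otherwise. Always reveal labels equal to $1-b$. Reveal labels equal to $b$ with probability $\beta$, and otherwise report $[0,1]$. Condition (2) holds with $r=0$.

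At a fresh input, $\{0\}$ and $\{1\}$ are each reported with probability $\beta/(1+\beta)$, whatever $b$ is. So unless an input repeats, the test label is a fair coin given the data.

As $M\to\infty$, every learner therefore has average error at least $1/2-o(1)$. The average of $\mathrm{OPT}$ is at most $\beta/(1+\beta)=1/(2\kappa)$. The claimed guarantee would give $1/2\le\kappa'/(2\kappa)+\epsilon$, which is false for small $\epsilon$. $\square$

In the same example with $\beta<1$, raise the frequency of the label $1-b$ slightly. The constant $1-b$ then has the smaller projection loss, and its error is arbitrarily close to $\mathrm{OPT}/\beta$. So the factor $1/\beta$ for projection-loss minimization cannot be improved.
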